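# A SHORT CONVERGENCE PROOF FOR THE ZHAO–LI PATH-FOLLOWING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that their algorithm for tracing the regularized central path converges to the least 2-norm primal and dual solutions of any solvable linear program. We give a short, self-contained proof of this theorem under the same single hypothesis of solvability. It rests on two estimates, each obtained by completing a square. The first shows that a point near the path is at most slightly longer than the least 2-norm solution. The second bounds the Armijo stepsize below by an explicit constant. The existence and limiting behavior of the path also receive a short proof. As a by-product, for a solvable problem whose least 2-norm solution pair is nonzero, the KKT residual after $k$ iterations has exact order $k^{-p/(1-p)}$, where $p\in(0,1)$ is the regularization exponent.

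**Key words.** Linear programming, least 2-norm solution, regularized central path, global convergence, stepsize bound.

**AMS subject classifications.** 90C05, 90C33, 90C51, 65K05

## 1. Introduction.

Let $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$ be given. We are concerned with the linear program

$$\min\{c^Tx:\ Ax\ge b,\ x\ge0\} \tag{1.1}$$

and its dual

$$\max\{b^Ty:\ A^Ty\le c,\ y\ge0\}. \tag{1.2}$$

We call (1.1) *solvable* if it has an optimal solution. In that case both optimal sets are nonempty, closed and convex, so they have unique elements $x^*$ and $y^*$ of least 2-norm.

The classical way to compute $x^*$ is Tikhonov regularization [9], which adds a small multiple of $\|x\|_2^2$ to the objective. Mangasarian and Meyer [7] showed that a sufficiently small multiple gives $x^*$ exactly. Methods based on quadratic programming or on unconstrained minimization can be found in Mangasarian [6] and Kanzow, Qi and Qi [3].

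Zhao and Li [13], building on their work [12], combined regularization with a logarithmic barrier and designed an algorithm that follows the resulting *regularized central path*. Their main result [13, Theorem 4.1] says that its iterates converge to $(x^*,y^*)$ whenever (1.1) is solvable. No interior point, nondegeneracy or boundedness of the optimal sets is required. Paths of this kind were later used by Zhou, Toh and Zhao [15], Zhao and Li [14], and Lin [5]. Those papers treat other algorithms. The proof in [13] is the only proof of this theorem that we know, and it is the one with which we compare ours.

That proof has four stages. The algorithm is shown to be well-defined by a descent argument and a nonsingularity lemma of Kojima, Megiddo and Noma [4]. A long expansion then bounds the iterates. Next, the path parameter is shown to vanish by contradiction, through a limiting Newton system and an appeal to continuity of the stepsizes. Finally, the expansion is used again to identify the limit. The third stage is delicate, because a stepsize found by backtracking need not depend continuously on the current point.

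The purpose of this paper is to replace these four stages by two inequalities. Lemma 2.1 compares the norm of any point near the path directly with that of $(x^*,y^*)$, which gives both boundedness and the limit. Lemma 4.1 bounds the quadratic error of the Newton step by a constant times the current residual. This shows at once that the algorithm is well-defined and that it makes definite progress. No limiting Newton system or continuity of stepsizes is needed, and the only result we take from optimization theory is linear programming duality.

The ingredients have precedents. Pairing an iterate with a solution is the usual device of Tikhonov regularization and is used in [13]. Our estimate for the reduction step is a quantitative form of the one in [13, Lemma 4.1]. The scaled identity in (4.4) is standard in interior-point analysis; see Mizuno, Todd and Ye [8] and Wright [11]. Bounding two backtracking parameters from below is the plan followed by Burke and Xu [1] for a noninterior method. The observation that shortens the proof is that the regularization term absorbs the infeasibility in both inequalities. In particular, the Newton step can be controlled without any bound on the iterates.

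Section 2 treats the path and its neighborhood, and Section 3 states the algorithm. The main theorem is proved in Section 4, where we also obtain the rate. Section 5 deals with problems that may be unsolvable, and Section 6 concludes.

We write $(a,a')$ for two column vectors stacked, $e$ for a vector of ones, and $a_+$ for the componentwise positive part. Vector inequalities are componentwise. For vectors $u$, $v$, $x$, $z$, $\Delta u$, the symbols $U$, $V$, $X$, $Z$, $\Delta U$ denote the corresponding diagonal matrices.

## 2. Regularized central path.

Put $N=n+m$, introduce slack vectors $s\in R^n$ and $z\in R^m$, and set

$$u=\begin{bmatrix}x\\y\end{bmatrix},\quad v=\begin{bmatrix}s\\z\end{bmatrix},\quad w=\begin{bmatrix}u\\v\end{bmatrix},\quad M=\begin{bmatrix}O&-A^T\\A&O\end{bmatrix},\quad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

Note that $h^TMh=0$ for every $h\in R^N$. Fix $p,\beta\in(0,1)$. For $\mu\ge0$ define

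$$\mathcal F_\mu(w)=\begin{bmatrix}f\\g\end{bmatrix}:=\begin{bmatrix}Uv-\mu e\\ v-Mu-q-\mu^pu\end{bmatrix}. \tag{2.1}$$

By duality, $x$ and $y$ are optimal for (1.1) and (1.2) exactly when $w\ge0$ and $\mathcal F_0(w)=0$ for some $v$. We call such a $w$ a *KKT point*. If (1.1) is solvable, put

$$u^*=(x^*,y^*),\qquad v^*=Mu^*+q,\qquad w^*=(u^*,v^*).$$

Since $\|u\|_2^2=\|x\|_2^2+\|y\|_2^2$, the point $w^*$ is the only KKT point with $\|u\|_2\le\|u^*\|_2$.

**Definition 2.1** ([13]). *The regularized central path consists of the solutions $w(\mu)>0$ of $\mathcal F_\mu(w)=0$ for $\mu>0$. Its neighborhood is*

$$\mathcal N_\beta(\mu)=\{w>0:\ \|\mathcal F_\mu(w)\|_\infty\le\beta\mu\}.$$

Two consequences of the definition will be used. First, if $\|\mathcal F_\mu(w)\|_\infty\le\beta\mu$, then

$$(1-\beta)\mu\le u_iv_i\le2\mu\quad\text{for all } i,\qquad \|g\|_2^2\le N\mu^2. \tag{2.2}$$

Second, $\mathcal F_\mu(w)$ is continuous in $(\mu,w)$. Hence, if $\mu_k\to0$ and $w^k\in\mathcal N_\beta(\mu_k)$, every accumulation point of $\{w^k\}$ is a KKT point.

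**Lemma 2.1.** *Let (1.1) be solvable.*

*(i) For every $\mu>0$ and $w\in\mathcal N_\beta(\mu)$,*

$$\|u\|_2^2\le\|u^*\|_2^2+4N\mu^{1-p}+N\mu^{2-2p}. \tag{2.3}$$

*(ii) If $\mu_k\to0$ and $w^k\in\mathcal N_\beta(\mu_k)$, then $w^k\to w^*$.*

*Proof.* Let $h=u-u^*$, so that $v-v^*=Mh+\mu^pu+g$. Since $w,w^*\ge0$ and $(u^*)^Tv^*=0$,

$$\mu^ph^Tu+h^Tg=(u-u^*)^T(v-v^*)\le u^Tv\le2N\mu .$$

Completing the square in $h$ gives

$$\begin{aligned}\|u\|_2^2-\|u^*\|_2^2=2h^Tu-\|h\|_2^2&\le4N\mu^{1-p}-2\mu^{-p}h^Tg-\|h\|_2^2\\&\le4N\mu^{1-p}+\mu^{-2p}\|g\|_2^2,\end{aligned}$$

and (2.3) follows from (2.2).

In (ii), the sequence $\{u^k\}$ is bounded by (2.3), and then so is $\{v^k\}$ by (2.1). Each accumulation point of $\{w^k\}$ is a KKT point, and it satisfies $\|u\|_2\le\|u^*\|_2$ by (2.3). It therefore equals $w^*$. □

The next result is Theorem 2.1 of [13], together with its corollary. It is deduced there from the homotopy theory of [12]. Our main theorem does not depend on it, but Lemma 2.1 makes its proof short. For part (i) we use a mixed barrier and penalty function of a classical type; see Fiacco and McCormick [2] and Tseng [10].

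**Theorem 2.1.** *(i) For any linear program (1.1) and any $\mu>0$, the point $w(\mu)$ exists and is unique.*

*(ii) If (1.1) is solvable, then $w(\mu)$ is bounded on each interval $(0,\hat\mu]$ with $\hat\mu<\infty$, and $w(\mu)\to w^*$ as $\mu\to0$.*

*(iii) If (1.1) is unsolvable, then $\|w(\mu)\|_2\to\infty$ as $\mu\to0$.*

*Proof.* For $(x,z)>0$ let

$$\psi(x,z)=c^Tx+\frac{\mu^p}{2}\|x\|_2^2+\frac{1}{2\mu^p}\|z-Ax+b\|_2^2-\mu\sum_{i=1}^n\log x_i-\mu\sum_{j=1}^m\log z_j .$$

The quadratic part is positive definite in $(x,z)$. Thus $\psi$ is strictly convex and tends to $+\infty$ at the boundary of the orthant and at infinity, so it has exactly one stationary point. Two of the four block equations in $\mathcal F_\mu(w)=0$ say that $s=\mu X^{-1}e$ and $y=\mu^{-p}(z-Ax+b)$. With these substitutions,

$$\nabla\psi(x,z)=(c+\mu^px-A^Ty-s,\ \ y-\mu Z^{-1}e),$$

so the other two say that $\nabla\psi=0$, which also forces $y>0$. This proves (i).

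Since $w(\mu)\in\mathcal N_\beta(\mu)$, part (ii) follows from Lemma 2.1 and (2.1). If $w(\mu_k)$ is bounded along some sequence $\mu_k\to0$, then it accumulates at a KKT point and (1.1) is solvable. This proves (iii). □

## 3. Algorithm.

The following is Algorithm 3.1 of [13] in the present notation.

**Algorithm 3.1.**

*Step 1 (initialization).* Choose $p,\beta,\sigma,\alpha_1,\alpha_2\in(0,1)$, $\mu_0>0$ and $w^0\in\mathcal N_\beta(\mu_0)$. Set $k=0$.

*Step 2 (centering).* Write $w=w^k$, $\mu=\mu_k$ and $(f,g)=\mathcal F_\mu(w)$. If $(f,g)=0$, set $w^{k+1}=w$ and go to Step 3. Otherwise find $\Delta w=(\Delta u,\Delta v)$ from the Newton equations

$$V\Delta u+U\Delta v=-f,\qquad \Delta v=(M+\mu^pI)\Delta u-g. \tag{3.1}$$

Let $\hat\alpha=\sup\{\alpha>0:\ w+\alpha\Delta w>0\}$, and take a finite $\bar\alpha$ with $\min\{1,\hat\alpha\}\le\bar\alpha\le\hat\alpha$. Let $\lambda_k$ be the first number $\lambda$ in the list $\bar\alpha,\alpha_1\bar\alpha,\alpha_1^2\bar\alpha,\dots$ that satisfies

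$$\|\mathcal F_\mu(w+\lambda\Delta w)\|_\infty\le(1-\sigma\lambda)\|\mathcal F_\mu(w)\|_\infty . \tag{3.2}$$

Set $w^{k+1}=w+\lambda_k\Delta w$.

*Step 3 (reduction of $\mu$).* Let $\gamma_k$ be the first number $\gamma$ in the list $\alpha_2,\alpha_2^2,\dots$ for which $w^{k+1}\in\mathcal N_\beta((1-\gamma)\mu_k)$. Set $\mu_{k+1}=(1-\gamma_k)\mu_k$, increase $k$ by one, and return to Step 2.

*Remark 3.1.* In [13] the first trial step is the step to the boundary, $\bar\alpha=\hat\alpha$. This can be infinite, so some convention is needed. Our formulation includes that rule whenever $\hat\alpha<\infty$, and allows any finite $\bar\alpha\ge1$ otherwise. It also includes the common choice $\bar\alpha=\min\{1,\hat\alpha\}$.

*Remark 3.2.* As noted in [13], Step 1 can always be carried out. Take $\mu_0>\max\{1,\|Me+q\|_\infty\}$ and $w^0=(e,\mu_0^pe)$. Then $\mathcal F_{\mu_0}(w^0)=((\mu_0^p-\mu_0)e,\,-Me-q)$ has $\infty$-norm less than $\mu_0$, so every $\beta$ close enough to 1 is admissible. The results below hold for any choice in Step 1.

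## 4. Global convergence.

Define the constants

$$K=N\left(\frac1{1-\beta}+\mu_0^{1-p}\right),\qquad \tau=\frac{1-\sigma}{K},\qquad \delta=\sigma\alpha_1\tau .$$

Both $\tau$ and $\delta$ lie in $(0,1)$.

**Lemma 4.1.** *For any linear program (1.1), Algorithm 3.1 is well-defined, and $w^k\in\mathcal N_\beta(\mu_k)$ for all $k$. Every line search in Step 2 ends with $\lambda_k\ge\alpha_1\tau$, and*

$$\gamma_k\ge\frac{\alpha_2\delta\beta}{2+\mu_k^{p-1}\|u^{k+1}\|_\infty}. \tag{4.1}$$

*Proof.* Assume inductively that $w=w^k\in\mathcal N_\beta(\mu)$, where $\mu=\mu_k\le\mu_0$. Put $\rho=\|\mathcal F_\mu(w)\|_\infty\le\beta\mu$. We claim that Step 2 produces a point with

$$w^{k+1}>0,\qquad\|\mathcal F_\mu(w^{k+1})\|_\infty\le(1-\delta)\beta\mu . \tag{4.2}$$

This is clear if $\rho=0$, so let $\rho>0$. Eliminating $\Delta v$ from (3.1) leaves a system with matrix $U^{-1}V+\mu^pI+M$. Its quadratic form is positive definite, so $\Delta w$ exists and is unique. By the second equation in (3.1) and completion of the square,

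$$\Delta u^T\Delta v=\mu^p\|\Delta u\|_2^2-g^T\Delta u\ge-\frac{\|g\|_2^2}{4\mu^p}. \tag{4.3}$$

The first equation in (3.1), together with (2.2), (4.3) and $\rho\le\mu\le\mu_0$, now gives for each $i$

$$\begin{aligned}|\Delta u_i\Delta v_i|&\le\sum_{j=1}^N\frac{(v_j\Delta u_j)^2+(u_j\Delta v_j)^2}{u_jv_j}=\sum_{j=1}^N\frac{f_j^2}{u_jv_j}-2\Delta u^T\Delta v\\&\le\frac{N\rho^2}{(1-\beta)\mu}+\frac{N\rho^2}{2\mu^p}\le K\rho .\end{aligned} \tag{4.4}$$

Since $\mathcal F_\mu(w+\lambda\Delta w)=(1-\lambda)\mathcal F_\mu(w)+\lambda^2(\Delta U\Delta v,\,0)$, it follows that

$$\|\mathcal F_\mu(w+\lambda\Delta w)\|_\infty\le(1-\lambda+K\lambda^2)\rho\le(1-\sigma\lambda)\rho\qquad\text{for }0\le\lambda\le\tau .$$

By (2.2), no coordinate of $w+\lambda\Delta w$ vanishes on this interval. Hence $\hat\alpha\ge\tau$, and so $\bar\alpha\ge\tau$. Every trial step in $(0,\tau]$ satisfies (3.2), so the search stops with $\lambda_k\ge\alpha_1\tau$. This gives the inequality in (4.2). Moreover, $w^{k+1}\ge0$ because $\lambda_k\le\hat\alpha$, and (2.2) again excludes a zero coordinate. Thus (4.2) holds.

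We turn to Step 3. For $\gamma\in(0,1)$ we have $1-(1-\gamma)^p\le\gamma$, so (2.1) and (4.2) yield

$$\|\mathcal F_{(1-\gamma)\mu}(w^{k+1})\|_\infty\le(1-\delta)\beta\mu+\gamma\mu+\gamma\mu^p\|u^{k+1}\|_\infty .$$

The right-hand side is at most $\beta(1-\gamma)\mu$ whenever

$$\gamma\le\frac{\delta\beta}{2+\mu^{p-1}\|u^{k+1}\|_\infty}.$$

This threshold is positive and less than 1. The search therefore stops with (4.1), and $w^{k+1}\in\mathcal N_\beta(\mu_{k+1})$ with $0<\mu_{k+1}<\mu_k$. □

The main theorem of [13] now follows.

**Theorem 4.1.** *If (1.1) is solvable, then the sequence $w^k=(x^k,y^k,s^k,z^k)$ generated by Algorithm 3.1 converges to $(x^*,\,y^*,\,c-A^Ty^*,\,Ax^*-b)$, where $x^*$ and $y^*$ are the least 2-norm solutions of (1.1) and (1.2).*

*Proof.* By (2.3) and $\mu_k\le\mu_0$, there is a constant $B$ with $\|u^k\|_\infty\le B$ for all $k$. Then (4.1) gives

$$\gamma_k\ge\kappa\mu_k^{1-p},\qquad\text{where }\ \kappa=\frac{\alpha_2\delta\beta}{2\mu_0^{1-p}+B}>0. \tag{4.5}$$

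The positive decreasing sequence $\{\mu_k\}$ converges, so $\kappa\mu_k^{2-p}\le\mu_k-\mu_{k+1}\to0$. Hence $\mu_k\to0$, and $w^k\to w^*$ by Lemma 2.1(ii). □

Section 7 of [13] asks for the rate of convergence of the algorithm. Because (4.5) is explicit, we can determine the rate for the two stopping quantities proposed there, $\mu_k$ and $\|\mathcal F_0(w^k)\|_\infty$. The constants below may depend on the problem, the parameters and the starting point.

**Corollary 4.1.** *If (1.1) is solvable, then*

$$\mu_k=O\big(k^{-1/(1-p)}\big),\qquad\|\mathcal F_0(w^k)\|_\infty=O\big(k^{-p/(1-p)}\big).$$

*If in addition $(x^*,y^*)\ne0$, then both orders are exact, and $\|w^k-w^*\|_2\ge Ck^{-p/(1-p)}$ for some $C>0$ and all large $k$.*

*Proof.* Put $t_k=\mu_k^{p-1}$, so that $t_{k+1}=(1-\gamma_k)^{p-1}t_k$. Since $0<\gamma_k\le\alpha_2$,

$$(1-p)\gamma_kt_k\le t_{k+1}-t_k\le\frac{\gamma_kt_k}{1-\alpha_2}. \tag{4.6}$$

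By (4.5), $\gamma_kt_k\ge\kappa$, and hence $t_k\ge(1-p)\kappa k$. Also, $\mathcal F_0(w^k)=\mathcal F_{\mu_k}(w^k)+(\mu_ke,\,\mu_k^pu^k)$, so

$$\mu_k^{-p}\mathcal F_0(w^k)\to(0,u^*). \tag{4.7}$$

This proves both upper bounds.

Now let $u^*\neq0$. The point $w^{k+1}$ lies in $\mathcal N_\beta(\mu_k)$ by (4.2), and also in $\mathcal N_\beta(\mu_{k+1})$. Subtracting its two residuals $g$ and using $p\gamma_k\le1-(1-\gamma_k)^p$, we obtain

$$p\gamma_k\mu_k^p\|u^{k+1}\|_\infty\le(\mu_k^p-\mu_{k+1}^p)\|u^{k+1}\|_\infty\le2\beta\mu_k .$$

Since $u^{k+1}\to u^*\ne0$, the numbers $\gamma_kt_k$ are bounded, and (4.6) gives $t_k=O(k)$. Together with (4.7), this shows that both orders are exact. The last assertion holds because $\mathcal F_0$ is locally Lipschitz and $\mathcal F_0(w^*)=0$. □

## 5. Possibly unsolvable linear programs.

For completeness we recall how Theorem 4.1 extends to arbitrary data. The reduction is that of [13, Section 5], which follows Mangasarian [6]. Define the KKT residual

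$$\mathcal R(x,y)=\|(A^Ty-c)_+\|_1+\|(b-Ax)_+\|_1+(c^Tx-b^Ty)_+ ,$$

and form the linear program

$$\begin{array}{ll}\min& e^T\xi+e^T\eta+\zeta\\ \text{s.t.}&\xi\ge A^Ty-c,\quad \eta\ge b-Ax,\quad \zeta\ge c^Tx-b^Ty,\\&(x,y,\xi,\eta,\zeta)\ge0.\end{array} \tag{5.1}$$

**Corollary 5.1.** *For any $A$, $b$ and $c$, Algorithm 3.1 applied to (5.1) converges, and the $(x,y)$-part of its primal limit minimizes $\mathcal R$ over $(x,y)\ge0$. If (1.1) is solvable, this part is $(x^*,y^*)$.*

*Proof.* Problem (5.1) has the form (1.1). It is feasible and bounded below, hence solvable, so Theorem 4.1 applies. For fixed $(x,y)\ge0$, its minimum over $(\xi,\eta,\zeta)$ is $\mathcal R(x,y)$, which proves the first assertion. If (1.1) is solvable, duality shows that the optimal solutions of (5.1) are exactly the vectors $(x,y,0,0,0)$ with $x$ optimal for (1.1) and $y$ optimal for (1.2). The shortest of these is $(x^*,y^*,0,0,0)$. □

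## 6. Conclusions.

For a solvable linear program, the convergence theorem of Zhao and Li reduces to the norm bound (2.3) and the Newton bound (4.4). The first shows that any sequence staying in the neighborhood must approach the least 2-norm solution as $\mu\to0$. The second forces the algorithm to drive $\mu$ to zero.

The proof also explains why the method is asymptotically slow. Vanishing Armijo steps were suggested in [13] as a possible cause, but Lemma 4.1 rules this out in exact arithmetic. When $(x^*,y^*)\ne0$, the restriction comes from Step 3. There the term $\mu^pu$ must be changed within a neighborhood of width $\beta\mu$, which allows only a relative reduction of order $\mu^{1-p}$.
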